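\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\rel}{\mathrm{rel}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Brownian Gaussian Unitary Ensemble: sharp $k$-design times in diamond norm, against adaptive forward queries, and in relative error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the time at which the $N\times N$ Brownian Gaussian Unitary Ensemble (BGUE) becomes an $\varepsilon$-approximate unitary $k$-design, up to an absolute additive constant, for all $N\ge2$, $k\ge1$ and $0<\varepsilon\le1/2$. In diamond norm the time is $\log(\min(k,N^2)/\varepsilon)$, whereas the frame potential gives a sufficient time of order $k\log N$. Against $k$ adaptive forward queries, without inverse or controlled access, it is $\log\frac{kN}{(N+1-k)\varepsilon}$ for $k\le N$ and $\log(N^2/\varepsilon)$ for $k\ge N$. In relative error it is $\log(N^2\min(k,N^2)/\varepsilon)$. The first two errors have a cutoff with a window of order one. For $k\le N/2$ both equal $1-(1-e^{-t})^k$ up to $3\sqrt{k/N}$, at all times $t$.
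\end{abstract}

\section{Introduction}

\paragraph{Motivation}
H.~Tang~\cite{Tang} computed the lowest levels of the $k$-replica generator $\mathcal L_k$ of BGUE, and from them the frame potential at late times. The resulting time for an approximate $k$-design in diamond norm is linear in $k\log N$. This is only a sufficient time, because the passage from the frame potential to the diamond norm costs a factor exponential in $k$. In this paper we find the actual design time. It grows only logarithmically in $k$ and then saturates, and the point of saturation depends on whether the $k$ copies of the unitary are used in parallel or adaptively.

\paragraph{Model Considered}
Let $H(t)$ be the centered Gaussian Hermitian white noise with
\begin{equation}
\E[H_{ij}(t)H_{lm}(t')]=N^{-1}\delta_{im}\delta_{jl}\,\delta(t-t'),
\end{equation}
and let $U_t$ be its time-ordered exponential. This is Brownian motion on $U(N)$ started at the identity. We write $\E_t$ for the average over $U_t$, $\E_\infty$ for the Haar average, and
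\[
\mA_t(F)=\E_tF-\E_\infty F,\qquad \Phi_t(\rho)=\E_t\big[U^{\otimes k}\rho\,U^{\dagger\otimes k}\big].
\]
We use three standard measures of error.
\begin{itemize}
\item[1.] \textit{Diamond norm}, as in~\cite{Tang} up to a factor of two: $\delta_\diamond(t)=\frac12\|\Phi_t-\Phi_\infty\|_\diamond$. This is the supremum of $|\mA_t(F)|$ over acceptance probabilities $F(U)$ of \emph{parallel tests}, which apply $U^{\otimes k}$ to part of a state and then measure.
\item[2.] \textit{Adaptive (measurable) error}~\cite{CSBH}: $\delta_\ad(t)$ is the same supremum over all quantum algorithms that call $U$ at most $k$ times. Calls to $U^\dagger$ or controlled-$U$ are not provided. Clearly $\delta_\diamond\le\delta_\ad$.
\item[3.] \textit{Relative error}~\cite{BHH}: $\delta_\rel(t)$ is the least $\delta$ such that $(1-\delta)\Phi_\infty\preceq\Phi_t\preceq(1+\delta)\Phi_\infty$ in the completely positive order.
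\end{itemize}
For $\bullet\in\{\diamond,\ad,\rel\}$ the design time is $t_\bullet(\varepsilon)=\inf\{t\ge0:\delta_\bullet(t)\le\varepsilon\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are also absolute.

\paragraph{Summary of Results}
Put $\bar k=\min(k,N)$ and
\begin{equation}
K_\diamond=\min(k,N^2),\qquad K_\ad=\frac{\bar kN}{N+1-\bar k},\qquad K_\rel=N^2\min(k,N^2).
\end{equation}

\begin{theorem}\label{thm:main}
Let $N\ge2$, $k\ge1$ and $\bullet\in\{\diamond,\ad,\rel\}$.
\begin{itemize}
\item[(a)] For all $t\ge0$, \ $c\min(1,K_\bullet e^{-t})\le\min(1,\delta_\bullet(t))\le CK_\bullet e^{-t}$.
\item[(b)] For all $t\ge0$, \ $\delta_\diamond(t)\ge1-28(K_\diamond e^{-t})^{-1}$ and $\delta_\ad(t)\ge1-C(K_\ad e^{-t})^{-1/6}$.
\item[(c)] For all $0<\varepsilon\le1/2$, \ $\big|t_\bullet(\varepsilon)-\log(K_\bullet/\varepsilon)\big|\le C$.
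\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:profile}
For $1\le k\le N/2$, $t\ge0$ and $\bullet\in\{\diamond,\ad\}$,
\[
\big|\delta_\bullet(t)-1+(1-e^{-t})^k\big|\le3\sqrt{k/N}.
\]
In particular, $\delta_\bullet(\log k+s)\to1-\exp(-e^{-s})$ when $k\to\infty$ and $k/N\to0$.
\end{theorem}

Thus adaptivity changes the design time by $O(1)$ for $k\le N/2$, but doubles it at $k=N$ for fixed $\varepsilon$. For example, at $k=N$ and $t=\frac32\log N$ we have $\delta_\diamond=O(N^{-1/2})$ and $\delta_\ad=1-O(N^{-1/12})$.

Section~\ref{sec:moments} expresses the moments of BGUE through a death process on Young diagrams, which gives the adaptive upper bound for $k<N$. Sections~\ref{sec:rel}, \ref{sec:diamond} and~\ref{sec:adaptive} treat the three errors in turn. Two representation-theoretic estimates are proved in the appendices.

\paragraph{Relation to Earlier Work}
The strongest earlier diamond-norm bounds that we know come from two general results. M\'eliot~\cite{Meliot} proved a total variation cutoff at time $2\log N$ on $SU(N)$. This gives $t_\diamond\le t_\ad\le2\log N+O_\varepsilon(1)$ for every $k$; see~\cite{BJLRF} for such transfers to quantum channels. The complete Bakry--\'Emery theorem of Li, Junge and LaRacuente~\cite{LJL}, combined with Pinsker's inequality, gives $t_\diamond\le2\log k+2\log\log N+4\log(1/\varepsilon)$. Theorem~\ref{thm:main} removes the dependence on $N$ from this bound, lowers the coefficients of $\log k$ and $\log(1/\varepsilon)$ to one, and supplies matching lower bounds. It also shows that M\'eliot's time is reached at $k\asymp N^2$ by parallel tests and already at $k=N$ by adaptive ones.

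Guo, Sasieta and Swingle~\cite{GSS} find a time linear in $k$ for the Schatten $1$-norm of the moment superoperator. That norm counts each eigenvalue with its multiplicity, so there is no conflict with our result. E.~Tang and Wright~\cite{TW} proved that estimating a normalized trace to accuracy $\eta$ needs $\Omega(\min(N,\eta^{-2}))$ forward queries, using diagonal ensembles. Theorem~\ref{thm:profile} has the same scaling with $\eta=e^{-t/2}$. The use of the trace as a distinguishing statistic follows~\cite{Meliot}. Other borrowed ideas are credited where they appear.

\section{Moments of BGUE for any number of replicas}\label{sec:moments}

In this section we first recall the spectrum of the generator. We then rewrite the evolution of the moments in a form that preserves positivity.

\subsection{Spectrum}

Give $\mathfrak u(N)$ the norm $|X|^2=N\tr X^\dagger X$. Write $XF(U)=\frac{d}{dx}F(Ue^{xX})|_{x=0}$, and let $\Delta=\sum_AX_A^2$ for an orthonormal basis $X_A$. The semigroup of BGUE is $P_t=e^{t\Delta/2}$. The geodesics are the curves $Ue^{xX}$, and the diameter is $\pi N$. Integrals and the norm $\|\cdot\|_2$ refer to the Haar measure. A function is \emph{phase invariant} if $F(e^{i\phi}U)=F(U)$, so that it lives on $PU(N)$. All acceptance probabilities are phase invariant.

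Throughout the paper we set
\[
a=Ne^{-t/2},\qquad p_n(U)=\tr U^n\quad(n\in\mathbb Z).
\]
The one-replica formulas (see~\cite{Tang}) and direct differentiation give
\begin{gather}
\E_tp_1=a,\qquad\E_t|p_1-a|^2=1-e^{-t},\qquad\mA_t(|p_1|^2)=(N^2-1)e^{-t}\ge\tfrac34a^2,\label{eq:trace}\\
|Xp_n|\le|n||X|,\qquad|X^2p_n|\le n^2|X|^2/N.\label{eq:pn}
\end{gather}

The irreducible representation $\rho_\nu$ with highest weight $\nu_1\ge\dots\ge\nu_N$ has dimension $d_\nu$, character $\chi_\nu$ and normalized trace $\tau_\nu$. Its matrix elements are eigenfunctions of $-\Delta$ with eigenvalue
\begin{equation}\label{eq:casimir}
\kappa_\nu=\frac1N\Big(\sum_i\nu_i^2+\sum_{i<j}(\nu_i-\nu_j)\Big).
\end{equation}
This is at least $1$ for $\nu\ne0$, so $\|G-\E_\infty G\|_2\le\|\nabla G\|_2$ on $U(N)$. For a Young diagram $\lambda$ with $\ell(\lambda)\le N$ rows, summing column by column gives
\begin{equation}\label{eq:content}
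\kappa_\lambda=\sum_{(i,j)\in\lambda}\Big(1+\frac{2(j-i)}N\Big)\ge|\lambda|\,\frac{N+1-\ell(\lambda)}N .
\end{equation}

The representations of $PU(N)$ have $\sum_i\nu_i=0$. The positive and negative parts of such a $\nu$ are diagrams $\alpha,\beta$ with $\ell(\alpha)+\ell(\beta)\le N$ and a common size $n$, which we call the \emph{level}. It is the number of broken links in~\cite{Tang}. Since $\kappa_\nu=\kappa_\alpha+\kappa_\beta$,
\begin{equation}\label{eq:level}
\kappa_\nu/2\ge n(1-u_n)\ge\max(1,n/2),\qquad u_n=\min\Big(\frac12,\frac{n-1}N\Big),\qquad n\ge1 .
\end{equation}
Level one is the adjoint representation, with $\chi_\nu=|p_1|^2-1$ and $\kappa_\nu=2$. Only levels $n\le k$ occur in $U^{\otimes k}\otimes U^{*\otimes k}$. For $t>0$, the density of $U_t$ on $PU(N)$ is
\begin{equation}\label{eq:heat}
h_t=\sum_\nu d_\nu e^{-t\kappa_\nu/2}\chi_\nu .
\end{equation}

\subsection{A death process on Young diagrams}

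Let $\mP_k\subset L^2(U(N))$ be the homogeneous polynomials of degree $k$ in the entries $U_{ij}$, without complex conjugates. It has dimension $D_k=\binom{N^2+k-1}k$. It is the orthogonal sum, over $|\lambda|=k$ and $\ell(\lambda)\le N$, of the spaces $\mP_\lambda$ of matrix elements of $\rho_\lambda$. These spaces are irreducible and inequivalent under left and right translations. Let $\Pi_\lambda$ be the projector onto $\mP_\lambda$.

For an operator $R$ on $\bigoplus_{j\le k}\mP_j$, define the function $\sigma_R$ by linearity from $\sigma_{|f\rangle\langle g|}=f\bar g$. With $\partial_{ij}=\partial/\partial U_{ij}$, put
\begin{equation}
\mD R=\frac1N\sum_{i,j}\partial_{ij}R\,\partial_{ij}^\dagger+\frac12(\Delta R+R\Delta),\qquad R_t=e^{t\mD}R .
\end{equation}
The next lemma is an operator counterpart of Dahlqvist's expansion of the mixed moments over partial matchings~\cite{Dahlqvist}. For one-row diagrams the chain is the lines-of-descent process of population genetics~\cite{Tavare}. We use its absorption time in the manner of a strong stationary time~\cite{DF}.

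\begin{lemma}\label{lem:death}
The map $e^{t\mD}$ is a quantum channel that commutes with translations, and $P_t\sigma_R=\sigma_{R_t}$. If $Q=\sum_\lambda q_\lambda\Pi_\lambda/d_\lambda^2$ for a probability vector $q$, then $Q_t$ has the same form. Its weights are the law of a Markov chain $\lambda(t)$ that leaves $\lambda$ at rate $\kappa_\lambda$ by deleting one box.
\end{lemma}

\begin{proof}
For unitary $U$, the matrices $\sqrt N\,UX_A$ form an orthonormal basis of the complex $N\times N$ matrices. Hence, for polynomials $f,g$,
\[
\sum_AX_Af\,\overline{X_Ag}=\frac1N\sum_{i,j}\partial_{ij}f\,\overline{\partial_{ij}g}.
\]
The product rule now gives $\frac12\Delta\sigma_R=\sigma_{\mD R}$. Integrating the displayed identity gives $-\Delta=N^{-1}\sum\partial_{ij}^\dagger\partial_{ij}$ on polynomials, so $\mD$ is a Lindblad generator. Translations mix the $\partial_{ij}$ unitarily, so they commute with $\mD$. Therefore $N^{-1}\sum\partial_{ij}\Pi_\lambda\partial_{ij}^\dagger$ is a nonnegative combination of the $\Pi_\mu$, with trace $\kappa_\lambda d_\lambda^2$. By Pieri's rule, each $\mu$ that occurs is $\lambda$ with one box deleted.
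\end{proof}

\begin{proposition}\label{prop:death}
Let $k<N$, and let $T_k=\sum_{j=1}^k\xi_j/r_j$, where $r_j=j(N+1-j)/N$ and the $\xi_j$ are independent exponential variables of mean one. Then
\[
\delta_\ad(t)\le\Prob(T_k>t)\le\frac{k(N-1)}{N-k}\,e^{-t}\le2K_\ad e^{-t}.
\]
\end{proposition}

\begin{proof}
Take $f=\sum_\lambda f_\lambda\in\mP_k$ and $R=|f\rangle\langle f|$. The operator $R_t$ is positive and block diagonal in the degree. Keeping only the block of degree zero,
\[
\E_t|f|^2=\sigma_{R_t}(\mathbb I)\ge\tr(\Pi_\emptyset R_t).
\]
The right side does not change if $R$ is replaced by its average over translations, which is $\sum\|f_\lambda\|_2^2\,\Pi_\lambda/d_\lambda^2$. So it equals $\sum\|f_\lambda\|_2^2\,\Prob_\lambda(\lambda(t)=\emptyset)$. By~\eqref{eq:content}, the chain leaves a diagram with $j$ boxes at rate at least $r_j$. Hence
\begin{equation}\label{eq:minor}
\E_t|f|^2\ge\Prob(T_k\le t)\,\E_\infty|f|^2 .
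\end{equation}
Purify an adaptive algorithm and pad it to exactly $k$ queries. The coordinates of its final state lie in $\mP_k$, so both $F$ and $1-F$ are sums of terms $|f|^2$. Applying~\eqref{eq:minor} to both gives $|\mA_t(F)|\le\Prob(T_k>t)$.

Finally, $\phi(j)=j(N-1)/(N-j)$ satisfies $r_j(\phi(j)-\phi(j-1))=\phi(j)$. For the death chain with rates $r_j$ started at $k$, the mean of $\phi$ at time $t$ is therefore $\phi(k)e^{-t}$. Since $\phi(j)\ge1$ for $j\ge1$, this bounds $\Prob(T_k>t)$.
\end{proof}

\section{Approaching $k$-design in relative error}\label{sec:rel}

In this section we prove Theorem~\ref{thm:main}(a) for $\delta_\rel$. We then collect the estimates on the full distribution of $U_t$ that are used later.

\subsection{Reduction to characters}

The quadratic form of the Choi operator of $\Phi_t$ is $f\mapsto\E_t|f|^2$ on $\mP_k$. Hence
\begin{equation}\label{eq:reldef}
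\delta_\rel(t)=\max_{f\in\mP_k,\ \|f\|_2=1}\Big|\sum_{\nu\ne0}d_\nu e^{-t\kappa_\nu/2}\int\chi_\nu|f|^2\Big| .
\end{equation}

\begin{lemma}\label{lem:sharp}
For $f=\sum f_\lambda\in\mP_k$, let $f^\sharp=\sum\|f_\lambda\|_2\chi_\lambda$. Then $\big|\int\chi_\nu|f|^2\big|\le\int\chi_\nu|f^\sharp|^2$ for every $\nu$.
\end{lemma}

\begin{proof}
Write $f_\mu=\tr(B\rho_\mu)$, so that $\|f_\mu\|_2^2=\tau_\mu(B^\dagger B)$. The $\lambda$-component of $\chi_\nu f_\mu$ is a sum of $\int\chi_\nu\chi_\mu\bar\chi_\lambda$ terms $\tr(B'\rho_\lambda)$. Here $B'=V^\dagger(B\otimes\mathbb I)V$, and $V$ is an isometric intertwiner from $\rho_\lambda$ to $\rho_\mu\otimes\rho_\nu$. We have
\[
\tau_\lambda(B'^\dagger B')\le\tau_\lambda\big(V^\dagger(B^\dagger B\otimes\mathbb I)V\big)=\tau_\mu(B^\dagger B),
\]
where the equality is Schur's lemma. Thus $|\int\chi_\nu f_\mu\bar f_\lambda|\le\|f_\mu\|_2\|f_\lambda\|_2\int\chi_\nu\chi_\mu\bar\chi_\lambda$. Now sum over $\lambda$ and $\mu$.
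\end{proof}

\paragraph{Upper bound.}
Write $p_1^n=\sum_\alpha m_\alpha\chi_\alpha$. The hook content formula gives $d_\alpha\le m_\alpha(N+n)^n/n!$. The representation $\nu=(\alpha,\beta)$ occurs in $\rho_\alpha\otimes\bar\rho_\beta$, so $d_\nu\le d_\alpha d_\beta$. Using $n!\ge(n/e)^n$, we see that
\begin{equation}\label{eq:dominate}
\big[e(1+N/n)\big]^{2n}|p_1|^{2n}-\sum_{\nu\text{ of level }n}d_\nu\chi_\nu
\end{equation}
is a nonnegative combination of characters.

On symmetric functions of degree $j$ with the Hall inner product, multiplication by $p_1$ has squared norm $j+1$, as one reads off in the orthogonal basis of power sums~\cite{Macdonald}. Its action on class functions in $\mP_j$ is a compression of this map. Since also $|p_1|\le N$, we get $\|p_1^nf^\sharp\|_2^2\le(2K_\diamond)^n\|f\|_2^2$ for $n\le k$. Lemma~\ref{lem:sharp}, \eqref{eq:level} and~\eqref{eq:dominate} then give $\delta_\rel(t)\le\Sigma(K_\diamond,t)$, where
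\[
\Sigma(K,t)=\sum_{n\ge1}\big[2e^2(1+N/n)^2K\big]^ne^{-tn(1-u_n)} .
\]
Let $1\le K\le N^2$ and $t=\log(N^2K)+s$. The $n$th term is at most
\[
\big[2e^2(N^{-1}+n^{-1})^2N^{4u_n}\big]^ne^{-sn(1-u_n)} .
\]
By convexity, $N^{2u_n}\le1+2u_n(N-1)\le\min(N,2n)$, so the bracket is at most $18e^2$. Since $n(1-u_n)\ge\max(1,n/2)$,
\begin{equation}\label{eq:Sigma}
\Sigma(K,t)\le CN^2Ke^{-t}\qquad\text{whenever }N^2Ke^{-t}\le c .
\end{equation}
This proves the upper bound.

\paragraph{Lower bound.}
Take $f=\sum_{|\lambda|=k}d_\lambda\chi_\lambda$, for which $\|f\|_2^2=f(\mathbb I)=D_k$. Every $g\in\mP_{k+1}$ satisfies $|g(\mathbb I)|^2\le D_{k+1}\|g\|_2^2$. With $g=p_1f$ this gives
\[
\frac{\|p_1f\|_2^2}{\|f\|_2^2}\ge\frac{N^2D_k}{D_{k+1}}=1+\frac{k(N^2-1)}{N^2+k}.
\]
For this $f$ every term of~\eqref{eq:reldef} is nonnegative. Keeping only level one,
\begin{equation}\label{eq:rellower}
\delta_\rel(t)\ge\frac{k(N^2-1)^2}{N^2+k}\,e^{-t}\ge\frac9{32}K_\rel e^{-t}\qquad(t\ge0).
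\end{equation}

\subsection{Distance of the full ensemble from Haar}

Let $W_2(t)$ be the quadratic Wasserstein distance on $PU(N)$ between the law of $U_t$ and the Haar measure. Let $Y=\sum_{n\ge1}2^{-n}|p_n|$.

\begin{lemma}\label{lem:full}
There is an absolute constant $a_0\in(0,1)$ such that, for all $t\ge0$:
\begin{itemize}
\item[(i)] $\|h_t-1\|_2\le Ca^2$ if $a\le a_0$.
\item[(ii)] $W_2(t)\le C(1+a)$, and $(\E_t|p_n|^8)^{1/8}\le Cn(1+a)$ for $n\ge1$.
\item[(iii)] If $g$ is phase invariant and $|g|\le(1+Y)^r$ with $r\in\{2,3,4\}$, then $|\mA_t(g)|\le Ca^2(1+a)^{r-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Evaluating~\eqref{eq:dominate} at the identity gives $\|h_t-1\|_2^2=h_{2t}(\mathbb I)-1\le\Sigma(N^2,2t)$. Apply~\eqref{eq:Sigma}.

(ii) Appendix~\ref{app:Z} shows that there is an absolute constant $t_0$ with
\begin{equation}\label{eq:Z}
\log\|h_t\|_2^2\le C(1+a^2)\qquad(t\ge t_0).
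\end{equation}
For $t\le t_0$ we have $a\ge cN$, and both claims are trivial. Let $t\ge t_0$. In our metric $PU(N)$ has Ricci curvature $1/2$. This has two standard consequences~\cite{OV,BGL}. First, $W_2(t)^2\le4\int h_t\log h_t$. Second, a $1$-Lipschitz function exceeds its Haar mean by $u$ with Haar probability at most $e^{-u^2/4}$. The bound on $W_2$ follows from $\int h_t\log h_t\le\log\|h_t\|_2^2$. The function $|p_n|$ is $n$-Lipschitz, and $\E_\infty|p_n|^2=\min(n,N)$. By Cauchy--Schwarz,
\[
\Prob\big(|p_n(U_t)|>\sqrt n+nu\big)\le\|h_t\|_2\,e^{-u^2/8}\le e^{C(1+a^2)-u^2/8}.
\]
Integrating this tail gives the moment bound, including at $t=\infty$.

(iii) By (ii), $(\E_tY^8)^{1/8}\le C(1+a)$. If $a\le a_0$, use $|\mA_t(g)|\le\|h_t-1\|_2\|g\|_2$. Otherwise use $|\mA_t(g)|\le\E_t|g|+\E_\infty|g|\le C(1+a)^r$.
\end{proof}

Part (iii) with $r=2$ applies to every acceptance probability, so
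\begin{equation}\label{eq:allk}
\delta_\diamond(t)\le\delta_\ad(t)\le CN^2e^{-t}\qquad\text{for all }k .
\end{equation}
With Proposition~\ref{prop:death}, this proves the upper bound on $\delta_\ad$ in Theorem~\ref{thm:main}(a).

\section{Approaching $k$-design in diamond norm}\label{sec:diamond}

Proposition~\ref{prop:death} and~\eqref{eq:allk} give the required upper bound on $\delta_\diamond$ for $k\le N/2$ and for $k\ge N^2$. In this section we cover the range between them by proving
\begin{equation}\label{eq:middle}
\delta_\diamond(t)\le C(k+N)e^{-t}.
\end{equation}
Here we have to use that the test is parallel, since~\eqref{eq:middle} fails for $\delta_\ad$. We then prove the lower bounds and Theorem~\ref{thm:profile}.

\subsection{Upper bound}

The first step shows that one unit of time makes a parallel test very flat. The second shows that flat class functions relax at rate $e^{-t}$ with the right prefactor.

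\begin{lemma}\label{lem:flat}
Let $F$ be the acceptance probability of a parallel test. There is a smooth, real, phase invariant class function $\tilde F$ such that $\mA_{t+1}(F)=\mA_t(\tilde F)$ for all $t\ge0$, and
\[
|X^2\tilde F|\le\frac{44(3k+N)}{N^2}|X|^2\qquad\text{for all }X\in\mathfrak u(N).
\]
\end{lemma}

\begin{proof}
Purify the input to a vector $v$. Let $\psi_i\in\mP_k$ be the coordinates of $(U^{\otimes k}\otimes\mathbb I)v$ in an eigenbasis of the accepting measurement operator, and put $Q=\sum_i|\psi_i\rangle\langle\psi_i|$. Then $\tr Q=1$ and $F=\sigma_R$ with $0\le R\le Q$. A left translation mixes the $\psi_i$ unitarily, so it fixes $Q$. Now average $R$ and $Q$ over conjugations $U\mapsto VUV^\dagger$. This preserves $\mA_t(F)$ and makes $Q$ invariant under both translations. Thus $Q=\sum_{|\lambda|=k}q_\lambda\Pi_\lambda/d_\lambda^2$. Set $\tilde F=\sigma_{R_1}$. By Lemma~\ref{lem:death}, $\mA_{t+1}(F)=\mA_t(\tilde F)$ and $0\le R_1\le Q_1$.

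The chain makes exactly $k$ jumps, so $Z=\int_0^\infty\kappa_{\lambda(s)}\,ds$ is a sum of $k$ independent exponential variables of mean one. By~\eqref{eq:content}, each box contributes a positive amount to $\kappa_\lambda+|\lambda|$, so this quantity decreases along the chain. Therefore
\begin{equation}\label{eq:kappa1}
\kappa_{\lambda(1)}\le\int_0^1\big(\kappa_{\lambda(s)}+|\lambda(s)|\big)ds\le Z+k,\qquad\big(\E\,\kappa_{\lambda(1)}^2\big)^{1/2}\le3k .
\end{equation}

Write $R_1=Q_1^{1/2}MQ_1^{1/2}$ with $0\le M\le\mathbb I$. In the orthonormal basis $\sqrt{d_\lambda}(\rho_\lambda)_{ij}$ we have
\[
\tilde F(U)=\langle\Psi(U)|M|\Psi(U)\rangle,\qquad\Psi(U)=\bigoplus_\lambda\sqrt{\Prob(\lambda(1)=\lambda)/d_\lambda}\ \overline{\rho_\lambda(U)} .
\]
With $J=-i\rho_{\lambda(1)}(X)$ we get $\|\Psi\|=1$, $\|X\Psi\|^2=\E\,\tau_{\lambda(1)}(J^2)$ and $\|X^2\Psi\|^2=\E\,\tau_{\lambda(1)}(J^4)$. Hence
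\[
|X^2\tilde F|\le2\|X^2\Psi\|+2\|X\Psi\|^2\le4\big(\E\,\tau_{\lambda(1)}(J^4)\big)^{1/2}.
\]
Appendix~\ref{app:fourth} shows that for every diagram $\lambda$ and traceless $X$,
\begin{equation}\label{eq:fourth}
\tau_\lambda\big(\rho_\lambda(X)^4\big)^{1/2}\le11(\kappa_\lambda+N)|X|^2/N^2 .
\end{equation}
With~\eqref{eq:kappa1} this proves the claim for traceless $X$. Phase invariance extends it to all $X$.
\end{proof}

\begin{lemma}\label{lem:second}
Let $F$ be a smooth, real, phase invariant class function with $|X^2F|\le L|X|^2$ for all $X$. Then $|\mA_t(F)|\le CLN^2e^{-t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The Hessian of $F$ has operator norm at most $L$. Since $F$ has a critical point, $|\nabla F|\le\pi NL$. This settles $t\le1$, and it remains to bound $\mA_{t+1}(F)=\mA_t(P_1F)$.

\textit{Character coefficients.} For $m\ne0$ let $G_m=\sum_AX_AF\,X_Ap_m$. Since $G_m(e^{i\phi}U)=e^{im\phi}G_m(U)$, its Haar mean vanishes. By~\eqref{eq:pn}, its real and imaginary parts have gradients at most $L|m|+\pi NL\cdot m^2/N$. The Poincar\'e inequality on $U(N)$ gives $\|G_m\|_2\le Cm^2L$.

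Koike's formula~\cite{Koike} states that, for any two diagrams with $\ell(\alpha)+\ell(\beta)\le N$,
\[
\chi_{(\alpha,\beta)}(U)=\sum_\zeta(-1)^{|\zeta|}s_{\alpha/\zeta}(U)\,s_{\beta/\zeta'}(U^{-1}),
\]
where the $s_{\alpha/\zeta}$ are skew Schur functions and $\zeta'$ is the transposed diagram. For $\nu=(\alpha,\beta)$ of level $n\ge1$, this expresses $\chi_\nu$ as a polynomial in the $p_m$ with $0<|m|\le n$. For $m>0$, the operator $m\,\partial/\partial p_m$ commutes with skewing. By the Murnaghan--Nakayama rule it sends $s_\alpha$ to a signed sum of at most $n$ Schur functions $s_{\tilde\alpha}$ with $\tilde\alpha\subset\alpha$~\cite{Macdonald}. The same holds for $m<0$ and $\beta$. So $|m|\,\partial\chi_\nu/\partial p_m$ is a signed sum of at most $n$ irreducible characters, and $\|\partial\chi_\nu/\partial p_m\|_2\le n/|m|$. Integration by parts and the chain rule now give
\[
\kappa_\nu\Big|\int F\chi_\nu\Big|=\Big|\sum_{0<|m|\le n}\int G_m\frac{\partial\chi_\nu}{\partial p_m}\Big|\le Cn^3L .
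\]
There are at most $e^{C\sqrt n}$ weights of level $n$, and each has $\kappa_\nu\ge n$. Consequently
\begin{equation}\label{eq:smooth}
\|P_1F-\E_\infty F\|_2^2+\|\nabla P_1F\|_2^2=\sum_{\nu\ne0}(1+\kappa_\nu)e^{-\kappa_\nu}\Big|\int F\chi_\nu\Big|^2\le CL^2 .
\end{equation}

\textit{Relaxation.} If $a\le a_0$, then $|\mA_t(P_1F)|\le CLa^2$ by~\eqref{eq:smooth}, Lemma~\ref{lem:full}(i) and Cauchy--Schwarz. If $a>a_0$, couple $U_t$ optimally to a Haar element of $PU(N)$, and expand $P_1F$ along the geodesic from the Haar element. As an average of translates of $F$, the function $P_1F$ has Hessian at most $L$. By~\eqref{eq:smooth} and Lemma~\ref{lem:full}(ii),
\[
|\mA_t(P_1F)|\le\|\nabla P_1F\|_2\,W_2(t)+\tfrac12L\,W_2(t)^2\le CL(1+a)^2\le CLa^2 .\qedhere
\]
\end{proof}

The two lemmas give~\eqref{eq:middle} for $t\ge1$, and it is trivial for $t\le1$. This completes the upper bound on $\delta_\diamond$.

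\subsection{Lower bounds and the limit profile}

Prepare $m\le k$ EPR pairs, apply $U$ to one half of each, and test each pair for being unchanged. Given $U$, the number of successes is binomial with parameters $m$ and $y=|p_1|^2/N^2$. There is at least one success with probability $F=1-(1-y)^m$.

\paragraph{Late times.}
We have $F=my-g$ with $0\le g\le\binom m2y^2$. By~\eqref{eq:trace} and Lemma~\ref{lem:full}(iii) with $r=4$,
\[
\mA_t(F)\ge me^{-t}\Big[\tfrac34-C(m-1)(N^{-2}+e^{-t})\Big].
\]
Choose $m=\lceil c\min(k,N^2,e^t)\rceil$ with $c$ small. The bracket is then at least $1/2$, which proves the lower bound on $\delta_\diamond$ in Theorem~\ref{thm:main}(a).

\paragraph{Early times.}
Take $m=K_\diamond$ and $x=K_\diamond e^{-t}\le a^2$. Accept if there are at least $x/8$ successes. Under the Haar measure, Markov's inequality bounds the acceptance probability by $8/a^2$. At time $t$, \eqref{eq:trace} shows that $|p_1|\ge a/2$ except with probability $4/a^2$. On this event $my\ge x/4$, and Chebyshev's inequality bounds the rejection probability by $16/x$. Hence $\delta_\diamond\ge1-28/x$, as claimed in Theorem~\ref{thm:main}(b).

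\paragraph{Proof of Theorem~\ref{thm:profile}.}
For the lower bound use $F$ with $m=k$. The function $u\mapsto(1-u^2)^k$ is $2\sqrt k$-Lipschitz on $[0,1]$. By~\eqref{eq:trace}, $\E_tF\ge1-(1-e^{-t})^k-2\sqrt k/N$, while $\E_\infty F\le k/N^2$. The two errors add up to at most $3\sqrt k/N$.

For the upper bound compare $T_k$ with $T^0=\sum_{j\le k}\xi_j/j$. The latter has distribution function $(1-e^{-t})^k$ and density at most one. Since $0\le1/r_j-1/j\le1/(N+1-j)$, we have $T_k\ge T^0$ and $\E(T_k-T^0)\le2k/N$. For any $s>0$, Proposition~\ref{prop:death} gives
\[
\delta_\ad(t)\le\Prob(T^0>t-s)+\frac{2k}{Ns}\le1-(1-e^{-t})^k+s+\frac{2k}{Ns}.
\]
Take $s=\sqrt{2k/N}$.\qed

\section{Approaching $k$-design against adaptive queries}\label{sec:adaptive}

In this section we show that the growth of the bound in Proposition~\ref{prop:death} as $k\to N$ is real. Write $n_*=N+1-\bar k$, so that $K_\ad e^{-t}\le a^2/n_*$.

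\subsection{A fermionic test with feedback}

The test applies a M\"obius function of $U$ to each particle of an antisymmetric state and records how many queries this takes. It uses the classical realization of a Blaschke factor by a unitary feedback loop. Such loops appear in quantum query complexity as transducers~\cite{BJY}.

Let $z_1,\dots,z_N$ be the eigenvalues of $U$, and let $\oint$ denote the average over the unit circle. For $0<\theta\le1/2$ put $b(z)=(1+\theta/z)/(1+\theta z)$, which has modulus one on the circle.

\begin{lemma}\label{lem:test}
For $0\le m\le N$ there is an algorithm with at most $m$ queries whose acceptance probability is
\[
F_m(U)=\E_S\Big|\oint_w\prod_{i\in S}b(wz_i)\Big|^2,
\]
where $S$ is a uniformly random $m$-element subset of $\{1,\dots,N\}$.
\end{lemma}

\begin{proof}
We may assume $m\ge1$. Let $\mathcal H_0,\dots,\mathcal H_m$ be copies of $(\mathbb C^N)^{\otimes m}$, and let $U^{(i)}$ be $U$ acting on the $i$th tensor factor. The operator $\hat U=\bigoplus_{i\ge1}U^{(i)}$ on $\bigoplus_{i\ge1}\mathcal H_i$ costs one query, placed between two controlled swaps. Let $V_i$ act as
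\[
\begin{pmatrix}\theta&\sqrt{1-\theta^2}\\ \sqrt{1-\theta^2}&-\theta\end{pmatrix}
\]
on $\mathcal H_0\oplus\mathcal H_i$ and as the identity on the other summands. Put $V=V_m\cdots V_1$. Start with $v\in\mathcal H_0$ and repeat the following step: apply $V$, measure whether the state lies in $\mathcal H_0$, halt if it does, and otherwise apply $\hat U$.

Let $\Theta_jv$ be the unnormalized state on halting after exactly $j$ queries, and let $\Theta(w)=\sum_jw^j\Theta_j$ for $|w|<1$. By a Neumann series, $\Theta(w)v$ is determined by the linear system $V(v\oplus w\hat Uu)=\Theta(w)v\oplus u$. Solving for $u_1,\dots,u_m$ in turn gives
\[
\Theta(w)=\big[(\theta+wU)(1+\theta wU)^{-1}\big]^{\otimes m}.
\]
As input take the maximally mixed state on the antisymmetric subspace. It is the uniform mixture of the Slater determinants $v_S$ built from eigenvectors of $U$. On $v_S$, the operator $\Theta(w)$ acts as $\prod_{i\in S}wz_i\,b(wz_i)$. Accept if the procedure halts after exactly $m$ queries, and never make a further query. Extracting the coefficient of $w^m$ gives $F_m$.
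\end{proof}

\subsection{Early times}

For $k\le N/2$ we have $K_\ad\le2K_\diamond$, so the bound on $\delta_\ad$ in Theorem~\ref{thm:main}(b) follows from that on $\delta_\diamond$. Let $k>N/2$. Put $m=\bar k$, $x=a^2/n_*$ and $\theta=x^{-1/3}n_*^{-1/2}$. We may assume $x\ge8$. With $p_n(S)=\sum_{i\in S}z_i^n$,
\[
\prod_{i\in S}b(wz_i)=e^{-i\varphi(w)},\qquad\varphi(w)=2\operatorname{Im}\sum_{n\ge1}\frac{(-1)^{n-1}}n(\theta w)^np_n(S).
\]
Given $U$, the variable $p_n(S)$ has mean $\frac mNp_n$ and variance at most $\frac{m(N-m)}{N-1}\le n_*$.

Under the Haar measure, $\E|p_n(S)|^2\le n_*+n$. Since $1-|\oint e^{-i\varphi}|^2\le\oint|e^{-i\varphi}-1|^2\le\oint\varphi^2$,
\[
1-\E_\infty F_m\le2\sum_{n\ge1}\frac{\theta^{2n}(n_*+n)}{n^2}\le Cx^{-2/3}.
\]
At time $t$ we isolate the term $n=1$, which gives a Bessel function:
\[
\Big|\oint e^{-i\varphi}\Big|\le\big|J_0(2\theta|p_1(S)|)\big|+2\sum_{n\ge2}\frac{\theta^n|p_n(S)|}n .
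\]
By Lemma~\ref{lem:full}(ii), $\E|p_n(S)|^2\le Cn^2a^2$, so the last sum has second moment at most $C\theta^4a^2$. By~\eqref{eq:trace}, $p_1(S)$ has mean at least $a/2$ and variance at most $2n_*$. Hence $|p_1(S)|\ge a/4$ except with probability $32/x$. Using $J_0(u)^2\le C/u$,
\[
\E_tF_m\le\frac{32}x+\frac C{\theta a}+C\theta^4a^2\le Cx^{-1/6}.
\]
Thus $\delta_\ad\ge1-Cx^{-1/6}$. Since $x\ge K_\ad e^{-t}$, Theorem~\ref{thm:main}(b) is proved.

\subsection{Late times}

It remains to prove $\delta_\ad\ge c\min(1,K_\ad e^{-t})$. We will fix a small absolute constant $\eta$ and then a large absolute constant $\Gamma\ge2$. If $\Gamma n_*>N/2$, then $K_\ad\le2\Gamma K_\diamond$ and the diamond-norm bound suffices. Otherwise put
\[
q=\Gamma n_*/N\le1/2,\qquad\theta=\eta/\sqrt{\Gamma n_*}.
\]
The constants $C$ and $O(\cdot)$ below do not depend on $\eta$ or $\Gamma$. Let $\bar F$ be the average of $F_m$ over $m\sim\mathrm{Bin}(N,1-q)$. Each index then belongs to $S$ independently, so
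\[
\bar F(U)=\oint_w\oint_{w'}\exp\sum_{i=1}^Nv(z_i),\qquad v=\log\big(q+(1-q)e^u\big),\qquad u(z)=\log\frac{b(wz)}{b(w'z)} .
\]

Let $\omega=w-w'$. For small $\eta$, both $u$ and $v$ are analytic on the annulus $1/2\le|z|\le2$, where
\[
u=\theta(\bar\omega/z-\omega z)+O(\theta^2),\qquad v=(1-q)u+O(q\theta^2).
\]
The Laurent series of $u$ has no constant term. Cauchy's estimates for the Laurent coefficients $v_n$ therefore give $\sum_iv(z_i)=Nv_0+\xi$, with
\[
Nv_0=O(\eta^2),\qquad\xi=\sum_{n\ne0}v_np_n=(1-q)\theta\,(\overline{\omega p_1}-\omega p_1)+O(\theta^2Y).
\]
A common rotation of $w$ and $w'$ by $e^{i\phi}$ multiplies $v_n$ by $e^{in\phi}$ and $\omega$ by $e^{i\phi}$. Hence $e^{Nv_0}\xi$, $e^{Nv_0}\omega^2$ and $e^{Nv_0}\bar\omega^2$ all average to zero. Expanding $e^\xi$ to second order, we obtain for $\theta Y\le1$
\begin{equation}\label{eq:expand}
\bar F=B_0-B_1\theta^2|p_1|^2+O\big(\theta^3(1+Y)^3\big),
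\end{equation}
where $B_0=\oint\oint e^{Nv_0}$ and $B_1=(1-q)^2\oint\oint e^{Nv_0}|\omega|^2$ are bounded and do not depend on $U$. For $\theta Y>1$, \eqref{eq:expand} holds because each of its terms is $O(\theta^3Y^3)$. Since $\oint\oint|\omega|^2=2$, we have $|B_1|\ge1/4$ for small $\eta$.

Suppose $a^2\le n_*$, so that $\theta(1+a)\le2\eta$. By~\eqref{eq:trace} and Lemma~\ref{lem:full}(iii) with $r=3$,
\[
|\mA_t(\bar F)|\ge\theta^2a^2\big(\tfrac3{16}-C\eta\big)\ge\tfrac18\theta^2a^2
\]
once $\eta$ is small enough. The values $m>\bar k$, which use too many queries, have total probability at most $e^{-\Gamma n_*/8}$ by Chernoff's bound. Each of them has $|\mA_t(F_m)|\le Ca^2$ by~\eqref{eq:allk}. Hence, for $\Gamma$ large enough,
\[
\delta_\ad(t)\ge\Big(\frac{\eta^2}{8\Gamma n_*}-Ce^{-\Gamma n_*/8}\Big)a^2\ge\frac{\eta^2}{16\Gamma}\cdot\frac{a^2}{n_*}.
\]
This is the desired bound for $a^2\le n_*$. The error $\delta_\ad$ is nonincreasing in $t$, because an algorithm can multiply its oracle by an independent sample of $U_s$. So $\delta_\ad\ge\eta^2/(16\Gamma)$ for $a^2>n_*$. Theorem~\ref{thm:main}(a) is now proved for all three errors.

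\paragraph{Proof of Theorem~\ref{thm:main}(c).}
Part (a) gives $t_\bullet(\varepsilon)\le\log(CK_\bullet/\varepsilon)$. Conversely, suppose $\delta_\bullet(t)\le\varepsilon\le1/2$. By part (b), or by~\eqref{eq:rellower} for the relative error, $K_\bullet e^{-t}\le C$. The lower bound in (a) then gives $cK_\bullet e^{-t}\le\varepsilon$.\qed

\section{Conclusion}

We have found the design time of BGUE up to an additive constant for three measures of error. In each case the error at late times is of order $K_\bullet e^{-t}$. The rate is the gap of $\mathcal L_k$ computed in~\cite{Tang}, but the prefactor is far smaller than the degeneracy of the first excited level. Some questions remain open.
\begin{itemize}
\item[1.] \textit{Profiles at large $k$.} Theorem~\ref{thm:profile} gives a limit profile only for $k=o(N)$. We have not determined the profile for larger $k$.
\item[2.] \textit{Inverse queries.} Proposition~\ref{prop:death} uses that the amplitudes are polynomials in $U$ alone. The design time with access to $U^\dagger$ needs a different argument.
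\item[3.] \textit{Other groups.} Brownian motion on the orthogonal and symplectic groups has similar moment formulas~\cite{Dahlqvist}, and one may ask for its design times as well.
\end{itemize}

\appendix

\section{The heat kernel before mixing}\label{app:Z}

In this appendix we prove~\eqref{eq:Z}. By~\eqref{eq:heat}, $\|h_t\|_2^2\le\sum_\varpi d_\varpi^2e^{-t\kappa^0_\varpi}$, where $\varpi$ runs over all dominant weights of $SU(N)$ and $\kappa^0$ is the Casimir eigenvalue of $SU(N)$ in our metric. Write $\varpi=\sum_{m=1}^{N-1}n_m\varpi_m$, where $\varpi_m$ is a column of length $m$. We use the standard facts
\[
d_{\varpi+\varpi'}\le d_\varpi d_{\varpi'},\qquad\kappa^0_{\varpi+\varpi'}\ge\kappa^0_\varpi+\kappa^0_{\varpi'},\qquad d_{\varpi_m}=\binom Nm,\qquad\kappa^0_{\varpi_m}=\frac{m(N-m)(N+1)}{N^2}.
\]
The first holds because $\varpi+\varpi'$ occurs in the tensor product. The second holds because dominant weights have nonnegative inner products.

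For $t>2$, split the columns into three groups: $m\le N/t$, $m\ge N-N/t$, and the rest. The sum over $\varpi$ is at most the product of the three sums over weights supported on a single group.

A weight in the first group is a diagram $\alpha$ with $t\kappa^0_\alpha\ge(t-1)|\alpha|$. The sum over this group is therefore at most
\[
\sum_{n\ge0}D_ne^{-(t-1)n}=(1-e^{1-t})^{-N^2}.
\]
The second group is dual to the first and has the same sum. For a column in the third group, put $m'=\min(m,N-m)>N/t$. Then
\[
\binom N{m'}^2e^{-t\kappa^0_{\varpi_m}}\le\big(e^2t^2e^{-t/2}\big)^{m'}\le2^{-m'}\qquad(t\ge t_0)
\]
for a suitable absolute constant $t_0>2$. The third sum is thus at most $\prod_{m'\ge1}(1-2^{-m'})^{-2}\le C$. Taking logarithms gives $\log\|h_t\|_2^2\le C+CN^2e^{-t}$.

\section{Fourth moment of a generator}\label{app:fourth}

In this appendix we prove~\eqref{eq:fourth}. Write $\tau=\tau_\lambda$ and $\kappa=\kappa_\lambda$, and let $E_{ij}$ represent the matrix units $e_{ij}$ of $\mathfrak{gl}_N$. After a conjugation, $-i\rho_\lambda(X)=J=\sum_ix_iE_{ii}$ with $\sum x_i=0$ and $|X|^2=N\sum x_i^2$. Put $x_{ij}=x_i-x_j$. Then
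\[
2NJ=\sum_{i,j}x_{ij}[E_{ij},E_{ji}],\qquad JE_{ji}=E_{ji}(J-x_{ij}).
\]
The operator $E_{ij}E_{ji}$ is positive and commutes with $J$. We use cyclicity of the trace and the inequality $(u-v)(u^3-v^3)\le\frac32(u-v)^2(u^2+v^2)$:
\begin{align*}
2N\tau(J^4)&=\sum_{i,j}x_{ij}\,\tau\big(E_{ij}E_{ji}[J^3-(J-x_{ij})^3]\big)\\
&\le\frac32\sum_{i,j}x_{ij}^2\,\tau\big((E_{ij}E_{ji}+E_{ji}E_{ij})J^2\big)\le6\sum_ix_i^2\,\tau\big((B_i+B_i')J^2\big),
\end{align*}
where $B_i=\sum_jE_{ij}E_{ji}$ and $B_i'=\sum_jE_{ji}E_{ij}$.

The $B_i$ and $B_i'$ are the diagonal blocks of $\mathbf E^2$ and $\mathbf E'^2$, for the Hermitian operators $\mathbf E=\sum e_{ij}\otimes E_{ij}$ and $\mathbf E'=\sum e_{ij}\otimes E_{ji}$. Comparing Casimir eigenvalues on $\overline{\mathbb C^N}\otimes\rho_\lambda$ and $\mathbb C^N\otimes\rho_\lambda$ shows that their eigenvalues are among the numbers $\lambda_i+N-i$ and $\lambda_i+1-i$, respectively. By~\eqref{eq:casimir}, $\lambda_1^2\le N\kappa$, so both squared norms are at most $2N\kappa+2N^2$. Also $\sum_iB_i=\sum_iB_i'=N\kappa$.

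For each unit vector $v\in\mathbb C^N$, the operator $\langle v|\mathbf E^2|v\rangle$ is unitarily conjugate to $B_i$. Averaging its square over $v$ gives
\[
\tau(B_i^2)=\frac{(N\kappa)^2+(\tr\otimes\tau)(\mathbf E^4)}{N(N+1)}\le\frac{(N\kappa)^2+(2N\kappa+2N^2)N\kappa}{N^2}\le3(\kappa+N)^2,
\]
and the same bound holds for $B_i'$. By Cauchy--Schwarz,
\[
2N\tau(J^4)\le12\sqrt3\,(\kappa+N)\,\tau(J^4)^{1/2}\,|X|^2/N .
\]
Since $6\sqrt3<11$, this is~\eqref{eq:fourth}.

\begin{thebibliography}{99}
\bibitem{Tang} H.~Tang, \emph{Brownian Gaussian Unitary Ensemble: non-equilibrium dynamics, efficient $k$-design and application in classical shadow tomography}, arXiv:2406.11320.
\bibitem{CSBH} L.~Cui, T.~Schuster, F.~Brand\~ao and H.-Y.~Huang, \emph{Unitary designs in nearly optimal depth}, arXiv:2507.06216.
\bibitem{BHH} F.~Brand\~ao, A.~Harrow and M.~Horodecki, \emph{Local random quantum circuits are approximate polynomial-designs}, arXiv:1208.0692.
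\bibitem{Meliot} P.-L.~M\'eliot, \emph{The cut-off phenomenon for Brownian motions on symmetric spaces of compact type}, arXiv:1210.0480.
\bibitem{BJLRF} I.~Bardet, M.~Junge, N.~LaRacuente, C.~Rouz\'e and D.~Stilck Fran\c ca, \emph{Group transference techniques for the estimation of the decoherence times and capacities of quantum Markov semigroups}, arXiv:1904.11043.
\bibitem{LJL} H.~Li, M.~Junge and N.~LaRacuente, \emph{Graph H\"ormander systems}, arXiv:2006.14578.
\bibitem{GSS} S.~Guo, M.~Sasieta and B.~Swingle, \emph{Complexity is not enough for randomness}, arXiv:2405.17546.
\bibitem{TW} E.~Tang and J.~Wright, \emph{Amplitude amplification and estimation require inverses}, arXiv:2507.23787.
\bibitem{Dahlqvist} A.~Dahlqvist, \emph{Integration formulas for Brownian motion on classical compact Lie groups}, arXiv:1212.5107.
\bibitem{Tavare} S.~Tavar\'e, \emph{Line-of-descent and genealogical processes, and their applications in population genetics models}, Theor. Popul. Biol. \textbf{26} (1984) 119.
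\bibitem{DF} P.~Diaconis and J.~A.~Fill, \emph{Strong stationary times via a new form of duality}, Ann. Probab. \textbf{18} (1990) 1483.
\bibitem{Macdonald} I.~G.~Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press (1995), chapter I.
\bibitem{OV} F.~Otto and C.~Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. \textbf{173} (2000) 361.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer (2014).
\bibitem{Koike} K.~Koike, \emph{On the decomposition of tensor products of the representations of the classical groups: by means of the universal characters}, Adv. Math. \textbf{74} (1989) 57.
\bibitem{BJY} A.~Belovs, S.~Jeffery and D.~Yolcu, \emph{Taming quantum time complexity}, arXiv:2311.15873.
\end{thebibliography}

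\end{document}
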